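\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\oC}{\overline{C}}

\begin{document}

\title{When Feedback Increases the Capacity of AGN Channels Driven by Autoregressive Noise of Any Order, with Closed Forms for Purely Unstable Noise at High Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scalar additive Gaussian noise (AGN) channel $Y_t=X_t+V_t$ with average power $\kappa>0$ and noiseless feedback of delay $d\geq1$. The noise is autoregressive, $A(z)V=W$, with absolutely summable coefficients and a known initial state. It need not be stable, and the codes are unrestricted. Put $G=1/A$, and call the noise $d$-anticausal if it is ARMA$(p,q)$ with $q<p+d$ and all its modes satisfy $|c_i|>1$. We prove the following.\\
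1) For $d$-anticausal noise, the feedback capacity equals $\sum_i\log|c_i|+\frac12\log(\kappa+\|G\|_2^2)$ if and only if $\kappa+\|G\|_2^2$ is at least the squared norm of a Hankel matrix of $G$.\\
2) Feedback fails to increase capacity if and only if the noise is $d$-anticausal and $\kappa+\|G\|_2^2\geq\|G\|_\infty^2$.\\
3) For first-order autoregressive noise with mode $|c|>1$ and $d=1$, the $n$-block feedback capacity is given exactly by a root of a cubic, for every $n\geq2$ and every power that exceeds the threshold in 1) by at least $1/(nc^2(c^2-1))$.\\
Result 1) extends a first-order formula of Charalambous, Kourtellaris and Loyka from time-invariant strategies to all codes, orders and delays. Result 2) corrects their classification of the regimes in which feedback helps. Result 3) answers their question on the finite-block capacity in the stated range.
\end{abstract}

\section{Introduction, Problem Formulation, and Main Results}

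Two questions on Gaussian channels with memory go back to Butman \cite{butman} and to Cover and Pombra \cite{cp}.
\begin{description}
\item[(Q1):] When does the feedback capacity, or its finite-block version, have a closed form?
\item[(Q2):] When does feedback increase capacity?
\end{description}
Charalambous, Kourtellaris and Loyka \cite{ckl} posed both for the AR$(c)$ noise $V_t=cV_{t-1}+W_t$, without assuming $|c|<1$. They optimized over a class of time-invariant strategies. For unit variance $W_t$ and $|c|>1$, their main theorem \cite[Theorem~III.4]{ckl} gives the value
\begin{equation}
\log|c|+\frac12\log\Big(\kappa+\frac1{c^2-1}\Big)
\quad\text{for}\quad \kappa>\kappa_1\triangleq\frac{1+\sqrt{4c^2-3}}{2(c^2-1)^2}. \label{ckl}
\end{equation}
They concluded that feedback increases capacity in this regime and in no other.

Sabag, Kostina and Hassibi \cite{skh,skh2} later expressed the feedback capacity for finite-order, possibly unstable noise as a convex program, and explored the unstable AR$(c)$ case numerically. The recent structural results \cite{fs,sxh,sh} assume stable noise. In this paper we answer (Q2) for stable and unstable autoregressive noise of any order. We also show that (\ref{ckl}) is the first case of a general formula, whose threshold is the value of a Nehari approximation problem. Section~\ref{lit} gives a detailed comparison with earlier work.

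\subsection{The Capacity Problems for AGN Channels with Autoregressive Noise}

The channel is
\begin{equation}
Y_t=X_t+V_t,\quad t=1,\ldots,n,\qquad \frac1n\sum_{t=1}^n\E X_t^2\leq\kappa,\qquad\kappa>0 .
\end{equation}
Unless stated otherwise, the noise satisfies
\begin{equation}
\sum_{k=0}^{t-1}\alpha_kV_{t-k}=W_t,\qquad \alpha_0=1,\quad \alpha_k\in\mathbb R,\quad\sum_k|\alpha_k|<\infty, \label{noise}
\end{equation}
where the $W_t$ are independent $N(0,1)$. An initial state known to both terminals only adds a known mean to the noise, so we set it to zero. If $W_t$ has variance $K_W$, replace $\kappa$ by $\kappa/K_W$.

Put $A(z)=\sum_k\alpha_kz^k$ and $G=1/A$. The noise is \emph{ARMA$(p,q)$} if $A=A_1/A_2$ for coprime real polynomials of degrees $p$ and $q$, where $A_2$ has no zero in $|z|\leq1$. Its \emph{modes} $c_1,\ldots,c_p$ are defined by $A_1(z)=\prod_i(1-c_iz)$.

Logarithms are natural. Integrals and $L^p$ norms of functions are taken over the unit circle $\T$ with normalized measure. We write $\widehat f(k)=\int fz^{-k}$, and $\mathcal H^p$ denotes the Hardy space. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

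\begin{definition}[Codes and $n$-FTFI capacity]\label{def1}
(a) In a code with feedback delay $d$, the input $X_t$ is an arbitrary function of $Y^{t-d}$ and of a uniform message that is independent of the noise. The capacity $C^d(\kappa)$ is the supremum of the rates attained, with vanishing average error probability, by sequences of such codes of lengths $n=1,2,\ldots$.

(b) Write $V^n=LW^n$, with $L$ lower triangular and of positive diagonal. A random vector $X^n$ is \emph{admissible} if $\E|X^n|^2\leq n\kappa$ and $\E X_tW_j=0$ whenever $j>t-d$. The $n$-finite transmission feedback information ($n$-FTFI) capacity is
\begin{equation}
C_n^d(\kappa)\triangleq\sup_{X^n\text{ admissible}}\frac12\log\frac{\det\E\,Y^n(Y^n)^T}{\det LL^T}. \label{ftfi}
\end{equation}
We omit the superscript when $d=1$. The case $d=\infty$ means no feedback, and its capacity is written $C^{nfb}(\kappa)$.
\end{definition}

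For $d=1$, (\ref{ftfi}) is the quantity of \cite{cp,ckl}, not normalized by $n$.

\begin{definition}[Anticausal noise and its thresholds]\label{def2}
Let $1\leq d<\infty$. The noise (\ref{noise}) is \emph{$d$-anticausal} if it is ARMA$(p,q)$ with $q<p+d$ and $|c_i|>1$ for all $i$. The case $p=0$ is allowed. For such noise put
\begin{align}
&\oC(\kappa)\triangleq\sum_{i=1}^p\log|c_i|+\frac12\log\big(\kappa+\|G\|_2^2\big),\qquad
\sigma_d\triangleq\Big\|\big[\widehat G(d-1-i-j)\big]_{i,j\geq0}\Big\|,\\
&\kappa_d\triangleq\sigma_d^2-\|G\|_2^2,\qquad \kappa_{nfb}\triangleq\|G\|_\infty^2-\|G\|_2^2 .
\end{align}
\end{definition}

The Hankel matrix has finite rank because $G$ is rational. For AR$(c)$ noise with $|c|>1$ we use the constants
\begin{equation}
h\triangleq\frac1{c^2-1}=\|G\|_2^2,\qquad g\triangleq1+h .
\end{equation}
In this case $G=-\sum_{k\geq1}(cz)^{-k}$ on $\T$. For $d=1$ the Hankel matrix acts on its range, in a suitable orthonormal basis, as $-\big(\begin{smallmatrix}0&\sqrt h\\ \sqrt h&h\end{smallmatrix}\big)$. Hence
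\begin{equation}
\sigma_1^2=h\sigma_1+h,\qquad \kappa_1=h\sigma_1,\qquad \kappa_{nfb}=\frac{2(|c|+1)}{(c^2-1)^2}>\kappa_1 . \label{sig}
\end{equation}
Solving the quadratic shows that this $\kappa_1$ is the threshold in (\ref{ckl}).

\begin{problem}[Main problem]
(a) Find the range of validity of (\ref{ckl}) and of its higher-order analogs, for unrestricted codes.
(b) Find all noises (\ref{noise}), powers and delays for which $C^d(\kappa)=C^{nfb}(\kappa)$.
(c) Evaluate $C_n(\kappa)$ in closed form. This is the open question in the conclusion of \cite{ckl}.
\end{problem}

\subsection{Method}

\emph{Step 1.} When all modes are unstable, the noise recursion has a stationary solution that runs backward in time. It differs from $V$ by a process of rank at most $p$, which contributes the term $\sum_i\log|c_i|$. For $d$-anticausal noise, the stationary solution at time $t$ involves only samples of $W$ that the encoder has not yet seen. It is therefore uncorrelated with $X_t$, and this gives the upper bound $\oC$.

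\emph{Step 2.} The bound is attained if a causal input can complete the stationary solution to a white process. This is a Nehari problem.

\emph{Step 3.} For finite $n$, the Nehari problem becomes a positive semidefinite completion problem. At order one we solve it exactly, including the effects at both ends of the block.

\subsection{Summary of the Results}

(R1) \emph{Closed form at any order.} For $d$-anticausal noise, $C^d(\kappa)=\oC(\kappa)$ if and only if $\kappa\geq\kappa_d$ (Theorem~\ref{main}(a)).

(R2) \emph{When feedback helps.} For every noise (\ref{noise}) and every finite delay, $C^d(\kappa)=C^{nfb}(\kappa)$ if and only if the noise is $d$-anticausal and $\kappa\geq\kappa_{nfb}$ (Theorem~\ref{main}(b)). In particular, one mode with $|c_i|\leq1$ makes feedback useful at every power and every finite delay.

(R3) \emph{Regimes of AR$(c)$ noise.} Let $c\neq0$ and $d=1$. Let $\lambda$ be the unique solution in $(1,\infty)$ of Butman's equation
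\begin{equation}
\kappa=\frac{\lambda^2(\lambda^2-1)}{(\lambda+|c|)^2}. \label{but}
\end{equation}
Theorem~\ref{ar1} gives the following table.
\begin{center}
\begin{tabular}{lll}
\hline
Parameters & $C(\kappa)$ & Feedback increases capacity\\
\hline
$|c|\leq1$ & $\log\lambda$ & yes\\
$|c|>1$, $\kappa\leq\kappa_1$ & $\log\lambda$ & yes\\
$|c|>1$, $\kappa_1<\kappa<\kappa_{nfb}$ & $\oC(\kappa)$ & yes\\
$|c|>1$, $\kappa\geq\kappa_{nfb}$ & $\oC(\kappa)$ & no\\
\hline
\end{tabular}
\end{center}
The case $|c|<1$ is known \cite{kim,skh,fs}.

(R4) \emph{Finite blocks.} For AR$(c)$ noise with $|c|>1$ and $\kappa>\kappa_1$, Theorem~\ref{exact} gives $C_n(\kappa)$ exactly for all $n$ beyond an explicit bound. Corollaries~\ref{tv} and~\ref{o1} give the $n$-FTFI capacity up to a bounded term, above stated power thresholds, for uniformly unstable time-varying AR$(c_t)$ noise and for $d$-anticausal noise of any order.

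\section{The $n$-FTFI Capacity of AGN Channels Driven by Unstable Noise}

In this section we write $X,Y,W$ for the vectors $X^n,Y^n,W^n$.

\subsection{A Coding Theorem and a Completion Lemma}

The first lemma is the coding theorem of \cite{cp}, with a delay added.

\begin{lemma}[Coding theorem]\label{coding}
For any zero mean Gaussian noise with nonsingular covariance matrices, and $1\leq d\leq\infty$, we have $C^d(\kappa)=\liminf_n\frac1nC_n^d(\kappa)$.
\end{lemma}
\begin{proof}See Appendix~\ref{a1}.\end{proof}

The second is the Gaussian form of chordal matrix completion \cite{gjsw}.

\begin{lemma}[Completion]\label{glue}
Let $I_1,\ldots,I_n$ be finite sets with $I_k\cap(I_1\cup\cdots\cup I_{k-1})\subseteq I_{k-1}$. Suppose positive semidefinite matrices indexed by these sets agree on the overlaps. Then some zero mean Gaussian vector has all of them as marginal covariances.
\end{lemma}
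\begin{proof}
Draw the coordinates in $I_1$. At step $k$, draw the new coordinates from their conditional law given those in $I_k\cap I_{k-1}$, computed from the $k$th matrix.
\end{proof}

\subsection{Exact $n$-FTFI Capacity for Unstable AR$(c)$ Noise}

\begin{theorem}[Closed form $n$-FTFI capacity]\label{exact}
Consider AR$(c)$ noise with $|c|>1$. Let $d=1$, $n\geq2$, and
\begin{equation}
\kappa\geq\kappa_1+\frac1{nc^2(c^2-1)}. \label{range}
\end{equation}
Put $D=c^{2n-2}-1$ and $\nu(u)=Du(u-g)+u^2-1/u$. Then the equation
\begin{equation}
n(\kappa+h)=n\nu(u)-gD(u-g)+g+\frac3u-4, \label{cubic}
\end{equation}
which is a cubic after multiplication by $u$, has exactly one solution with $u>0$ and $\nu(u)>0$. For this solution,
\begin{equation}
C_n(\kappa)=(n-1)\log|c|+\log u+\frac{n-1}2\log\nu(u). \label{cn}
\end{equation}
\end{theorem}

\begin{proof}
Multiplying the variables at time $t$ by $(-1)^t$ changes $c$ to $-c$, so assume $c>1$. Appendix~\ref{a2} shows that the solution exists, is unique, and satisfies $u>1$ and $\nu\triangleq\nu(u)\geq\sigma_1^2$. Define
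\[
x=c^{n-1}u,\qquad a=c^{-(n-1)/2}\big(1/u,\,c,\,c^2,\ldots,c^{n-1}\big)^T,\qquad b_j=a_{n+1-j},\qquad s=|a|^2=|b|^2 .
\]
Summing geometric series gives
\begin{equation}
xs=gDu+1/u,\qquad x^2=\nu+xs,\qquad\|L\|_F^2=g^2D+g-nh. \label{sums}
\end{equation}
Let $K_*=\nu I+xaa^T$. By (\ref{sums}),
\[
K_*a=x^2a,\qquad \det K_*=x^2\nu^{n-1},\qquad \nu K_*^{-1}=I-aa^T/x .
\]
Since $\det L=1$, we must show that the largest attainable value of $\det\E YY^T$ is $\det K_*$.

Suppose $\E X_tW_j=0$ for $j\geq t$, and put $K=\E YY^T$ and $T=\E YW^T$. Then $T$ is lower triangular with unit diagonal. For $t\geq j$ we have $a_tb_j=c^{t-j}=L_{tj}$, with the two exceptions $a_1b_1=a_nb_n=1/u$. Since $X=Y-LW$, it follows that
\[
\E|X|^2=\tr K-2a^TTb-4(1-1/u)+\|L\|_F^2 .
\]
Also $\E(a^TY-xb^TW)^2=a^TKa-2xa^TTb+x^2s$. Eliminating $a^TTb$, and using (\ref{cubic}) and (\ref{sums}), we obtain the identity
\begin{equation}
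\E|X|^2-n\kappa=\nu\big\{\tr(K_*^{-1}K)-n\big\}+\frac1x\,\E\big(a^TY-xb^TW\big)^2. \label{id}
\end{equation}
For admissible $X$ it gives $\tr(K_*^{-1}K)\leq n$. Hence $\det K\leq\det K_*$ by the arithmetic-geometric mean inequality.

Appendix~\ref{a3} constructs a Gaussian pair $(Y,W)$ with $W\sim N(0,I)$ and
\begin{equation}
\E YY^T=K_*,\qquad \E Y_tW_j=\delta_{tj}\ \text{ for }j\geq t,\qquad a^TY=xb^TW. \label{target}
\end{equation}
By (\ref{id}), the input $X=Y-LW$ is admissible, and it attains the bound.
\end{proof}

For example, $c=2$, $n=3$ and $\kappa=11/3$ give $u=3/2$, $\nu=16/3$ and $C_3=\log32$.

\begin{remark}[Sharpness of the threshold]
Fix a value $\nu(u)=\nu>0$ and let $n\to\infty$. Then $D(u-g)$ stays bounded, and (\ref{cubic}) reads $\kappa=\nu-h+O(1/n)$. By the monotonicity proved in Appendix~\ref{a2}, the right side of (\ref{cn}), divided by $n$, tends to $\oC(\kappa)$ for every $\kappa>0$. By Proposition~\ref{var} and Theorem~\ref{main}(a), formula (\ref{cn}) therefore fails for all large $n$ when $\kappa<\kappa_1$. So $\kappa_1$ in (\ref{range}) cannot be lowered.
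\end{remark}

\subsection{The $n$-FTFI Capacity up to a Bounded Term}

The next theorem does not assume (\ref{noise}), so it applies to time-varying noise. The completion in its proof is a finite case of Arveson's distance formula \cite{arv}.

\begin{theorem}[Two-sided bound]\label{approx}
Let $1\leq d<\infty$, and let $L$ be any lower triangular matrix with positive diagonal. Suppose $L=U+R$, where $U_{tj}=0$ for $j\leq t-d$ and $R$ has rank $r$. Put
\[
\nu=\kappa+\frac1n\|U\|_F^2,\qquad\sigma_U=\max_{1\leq k\leq n}\big\|[U_{tj}]_{t\leq k,\;j>k-d}\big\| .
\]
If $\nu>\sigma_U^2$, then
\begin{equation}
\frac r2\log\Big(1-\frac{\sigma_U}{\sqrt\nu}\Big)\leq C_n^d(\kappa)-\frac12\log\frac{\det(\nu I+RR^T)}{\det LL^T}\leq\frac r2 .
\end{equation}
\end{theorem}

\begin{proof}
Write $R=R_0Q^T$, where $Q$ has $r$ orthonormal columns. Then $Y=M\zeta$ with
\[
M=\begin{bmatrix}\sqrt\nu I& R_0\end{bmatrix},\qquad\zeta=\begin{bmatrix}(X+UW)/\sqrt\nu\\ Q^TW\end{bmatrix}.
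\]
Put $\Sigma=\E\zeta\zeta^T$ and $\Omega=(MM^T)^{-1/2}M$. The rows of $\Omega$ are orthonormal, and
\[
\det\E YY^T=\det(\nu I+RR^T)\,\det(\Omega\Sigma\Omega^T).
\]
An admissible $X$ has $\E X^TUW=0$, so $\tr\Sigma\leq n+r$. Hence $\det(\Omega\Sigma\Omega^T)\leq(1+r/n)^n\leq e^r$, which is the upper bound.

For the lower bound we construct a vector $Y'$ with covariance $\sigma_U^2I$ and $\E Y'_tW_j=U_{tj}$ for $j>t-d$. The prescribed covariance of $\{Y'_t:t\leq k\}\cup\{W_j:j>k-d\}$ is positive semidefinite for each $k$, by the definition of $\sigma_U$. So $Y'$ exists by Lemma~\ref{glue}, and necessarily $\|\E Y'W^T\|\leq\sigma_U$.

Let $Z\sim N(0,(\nu-\sigma_U^2)I)$ be independent of $(Y',W)$, and put $X=Y'+Z-UW$. Then $\E X_tW_j=0$ for $j>t-d$, and consequently $\E|X|^2=n\nu-\|U\|_F^2=n\kappa$. The diagonal blocks of $\Sigma$ are identities. Its off-diagonal block has rank at most $r$ and norm at most $\sigma_U/\sqrt\nu$. Thus at most $r$ eigenvalues of $\Sigma$ are below $1$, and none is below $1-\sigma_U/\sqrt\nu$. By Cauchy interlacing, the same holds for $\Omega\Sigma\Omega^T$.
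\end{proof}

\begin{corollary}[Time-varying AR$(c_t)$ noise]\label{tv}
Let $V_t=c_tV_{t-1}+W_t$ with $V_0=0$ and $|c_t|\geq c>1$ for all $t$. Let $d=1$ and $\kappa>\sigma_1^2$, where $\sigma_1$ is given by (\ref{sig}) for this $c$. Then
\[
C_n(\kappa)=\sum_{t=2}^n\log|c_t|+\frac n2\log\Big(\kappa+\frac1n\sum_{1\leq t<j\leq n}(c_{t+1}\cdots c_j)^{-2}\Big)+O(1),
\]
where the bound on the last term depends only on $c$ and $\kappa$.
\end{corollary}
\begin{proof}
Put $\phi_1=1$, $\phi_t=c_2\cdots c_t$ and $R_{tj}=\phi_t/\phi_j$. Then $R$ has rank one, and $U=L-R$ is strictly upper triangular with $|U_{tj}|=|\phi_t/\phi_j|\leq c^{t-j}$ for $j>t$. Entrywise comparison gives $\sigma_U\leq\sigma_1$ and $\kappa\leq\nu\leq\kappa+h$. Finally, $\det(\nu I+RR^T)=\nu^{n-1}(\nu+\|R\|_F^2)$ and $1\leq\phi_n^2\leq\|R\|_F^2\leq g^2\phi_n^2$. Apply Theorem~\ref{approx}.
\end{proof}

\section{Capacity Formulas and Regimes for Stable and Unstable Noise of Any Order}

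\subsection{Preliminary Facts on Hardy Spaces and Water-Filling}

We use four classical facts.

\textbf{Fact 1} (Szeg\H o \cite{hof}). If $0\leq\Phi\in L^1$, then $\inf\int|\pi|^2\Phi=\exp\int\log\Phi$, where $\pi$ ranges over the polynomials with $\pi(0)=1$. Real polynomials suffice if $\Phi$ is even. Consequently the $n\times n$ Toeplitz matrix of $\Phi$ has determinant at least $\exp(n\int\log\Phi)$.

\textbf{Fact 2} (Boundary uniqueness \cite{hof}). If $f\in L^2$ is not zero and $\widehat f$ vanishes on a half-line, then $\log|f|\in L^1$. In particular, $f\neq0$ almost everywhere.

\textbf{Fact 3} (Nehari \cite{neh}; see \cite[Chapter~1]{pel}). If $G\in L^\infty$ and $\sigma_d$ is the Hankel norm in Definition~\ref{def2}, then
\[
\min_{B\in z^d\mathcal H^\infty}\|G+B\|_\infty=\sigma_d .
\]
If $G$ is rational, every minimizer satisfies $|G+B|=\sigma_d$ almost everywhere. If $G$ has real coefficients, averaging $B(z)$ with $\overline{B(\bar z)}$ gives a minimizer with real coefficients.

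\textbf{Fact 4} (Water-filling). Let $N\geq0$ with $\log N\in L^1$. Among the functions $S\geq0$ with a given positive integral, $\int\log(N+S)$ is maximized only by $S=(\mu-N)^+$, where $\mu>0$ is fixed by that integral.

\begin{lemma}[Fourier description of anticausal noise]\label{anti}
The noise (\ref{noise}) is $d$-anticausal if and only if $A$ has no zero on $\T$ and $\widehat G(k)=0$ for all $k\geq d$. In that case $\int\log|A|=\sum_i\log|c_i|$.
\end{lemma}
\begin{proof}
For $d$-anticausal noise, $G$ has no finite pole in $|z|\geq1$ and is $O(|z|^{d-1})$ at infinity. Its Laurent expansion gives the Fourier condition, and Jensen's formula gives the integral.

Conversely, the condition says that $z^{1-d}G$ is continuous on $\T$ and extends to a bounded holomorphic function on $|z|>1$, continuous up to $\T$. Inside the disk, $1/A$ is meromorphic, has finitely many poles, and is continuous up to $\T$. By Morera's theorem, $G$ is meromorphic on the Riemann sphere, hence rational. Its finite poles lie in $|z|<1$, its pole at infinity has order less than $d$, and it has no zero in $|z|\leq1$.
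\end{proof}

\subsection{Characterization of Feedback Capacity by Spectra}

Let $\mathcal P^d(\kappa)$ be the set of pairs $(S,B)\in L^1\times z^d\mathcal H^2$ with real Fourier coefficients, such that
\[
S_Z\triangleq S-|B|^2\geq0,\qquad\int S\leq\kappa .
\]
For $d=\infty$ we require $B=0$. A pair describes the stationary input $X=BW+Z$, whose \emph{feedback-independent component} $Z$ has spectrum $S_Z$. Define
\begin{equation}
\Phi\triangleq1+2\re(AB)+|A|^2S,\qquad S_Y\triangleq\frac\Phi{|A|^2}=|G+B|^2+S_Z,\qquad J(S,B)\triangleq\frac12\int\log\Phi . \label{J}
\end{equation}
Here $\Phi$ is the spectrum of the filtered output $AX+W$, which is stationary even when the noise is unstable. For stationary noise and $d=1$, the next formula is due to Kim \cite[Theorem~3.2]{kim}.

\begin{proposition}[Variational formula]\label{var}
For the noise (\ref{noise}) and $1\leq d\leq\infty$,
\begin{equation}
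C^d(\kappa)=\lim_n\frac1nC_n^d(\kappa)=\sup_n\frac1nC_n^d(\kappa)=\sup_{\mathcal P^d(\kappa)}J(S,B). \label{vf}
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{a4}.\end{proof}

\subsection{Regimes of Capacity for Noise of Any Order}

\begin{theorem}[Closed form capacity and exact thresholds]\label{main}
Consider the noise (\ref{noise}), a delay $1\leq d<\infty$, and a power $\kappa>0$.

(a) If the noise is $d$-anticausal, then $C^d(\kappa)\leq\oC(\kappa)$. Equality holds if and only if $\kappa\geq\kappa_d$.

(b) $C^d(\kappa)=C^{nfb}(\kappa)$ if and only if the noise is $d$-anticausal and $\kappa\geq\kappa_{nfb}$.

(c) Suppose the noise is ARMA. Then $J$ has a maximizer in $\mathcal P^d(\kappa)$ with $\int S_Z>0$ if and only if the noise is $d$-anticausal and $\kappa>\kappa_d$.
\end{theorem}

\begin{proof}
(a) Put $\nu=\kappa+\|G\|_2^2$. By Lemma~\ref{anti}, $G$ is orthogonal to $z^d\mathcal H^2$. Hence every feasible pair satisfies
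\begin{equation}
\int S_Y=\|G\|_2^2+\int S\leq\nu. \label{orth}
\end{equation}
Since $t-1-\log t\geq(\sqrt t-1)^2$ for $t>0$,
\begin{equation}
2\big\{\oC(\kappa)-J(S,B)\big\}=-\int\log\frac{S_Y}\nu\geq\int\Big(\sqrt{S_Y/\nu}-1\Big)^2
\geq\frac1\nu\Big\|\big(|G+B|-\sqrt\nu\big)^+\Big\|_2^2 . \label{gap}
\end{equation}
This proves the upper bound.

If $\kappa\geq\kappa_d$, take a minimizer $B$ from Fact~3 and set $S_Z=\nu-|G+B|^2\geq\kappa-\kappa_d$. Then $S_Y=\nu$. The equality in (\ref{orth}) gives $\int S=\kappa$, and $J=\oC(\kappa)$.

Conversely, suppose $J(S_i,B_i)\to\oC(\kappa)$. Since $\|B_i\|_2^2\leq\kappa$, a subsequence converges weakly to some $B\in z^d\mathcal H^2$. The last term of (\ref{gap}) is convex and continuous in $B$, so it is weakly lower semicontinuous and vanishes at this limit. Thus $|G+B|\leq\sqrt\nu$ almost everywhere. In particular $B\in z^d\mathcal H^\infty$, and Fact~3 gives $\sigma_d^2\leq\nu$.

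(b) If the noise is $d$-anticausal and $\kappa\geq\kappa_{nfb}$, the pair $(\nu-|G|^2,0)$ is feasible without feedback and attains $\oC(\kappa)$. By (a), the two capacities agree.

Now suppose that they agree. By Fact~4, the pair $(S^0,0)$ with $S^0=(\mu-|G|^2)^+$ and $\int S^0=\kappa$ maximizes $J$ over $\mathcal P^d(\kappa)$. Its spectrum $\Phi^0=1+|A|^2S^0\geq1$ satisfies $1/\Phi^0=1-S^0/\mu$. For $k\geq d$ and small real $\epsilon$, the pair
\[
\big((1-\epsilon^2/\kappa)S^0+\epsilon^2,\ \epsilon z^k\big)
\]
is feasible. Its spectrum is $\Phi^0+2\epsilon\re(Az^k)+O(\epsilon^2)$, uniformly on $\T$. The derivative of $J$ at $\epsilon=0$ must vanish, so
\[
0=\int Az^k\big(1-S^0/\mu\big)=-\frac1\mu\,\widehat{AS^0}(-k),\qquad k\geq d .
\]
The function $AS^0$ is bounded and not zero. By Fact~2, $S^0>0$ almost everywhere. Hence $|G|^2<\mu$ almost everywhere, the continuous function $A$ has no zero on $\T$, and
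\[
\kappa=\mu-\|G\|_2^2\geq\|G\|_\infty^2-\|G\|_2^2 .
\]
Moreover $AS^0=\mu A-\overline G$, so $\widehat G(k)=0$ for $k\geq d$. By Lemma~\ref{anti}, the noise is $d$-anticausal.

(c) The pair constructed in (a) proves sufficiency. For necessity, let $(S,B)$ be a maximizer with $m\triangleq\int S_Z>0$. Optimizing over $S_Z$ with $B$ fixed, Fact~4 gives
\begin{equation}
S_Y=\max\{\mu,|G+B|^2\}\quad\text{for some }\mu>0. \label{wf}
\end{equation}
For $k\geq d$, replace $B$ by $B+\epsilon z^k$ and multiply $S_Z$ by $1-(2\epsilon\widehat B(k)+\epsilon^2)/m$. This preserves the power. By (\ref{wf}), the relative change of $S_Y$ is uniformly $O(\epsilon)$, so we may differentiate under the integral. The vanishing of the derivative says that
\[
f\triangleq\mu\,\frac{G+B}{S_Y}-B\in L^2\quad\text{satisfies}\quad\widehat f(k)=0\ \text{ for }k\geq d .
\]
On the set $\{S_Z>0\}$ we have $S_Y=\mu$, and so $f=G$. Thus $A_1f-A_2$ vanishes on a set of positive measure, and its Fourier coefficients vanish on a half-line. By Fact~2 it is zero, so $G=f\in L^2$. A rational function in $L^2$ has no pole on $\T$, and Lemma~\ref{anti} shows that the noise is $d$-anticausal.

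The identity $G=f$ also gives $(G+B)(S_Y-\mu)=0$. With (\ref{wf}), this means that $S_Y=\mu$ almost everywhere. By Fact~3 and (\ref{orth}),
\[
\sigma_d^2\leq\|G+B\|_\infty^2\leq\mu\leq\kappa+\|G\|_2^2 .
\]
If $\kappa=\kappa_d$, all three inequalities are equalities. Fact~3 then gives $|G+B|^2=\mu$ almost everywhere, contradicting $m>0$. Hence $\kappa>\kappa_d$.
\end{proof}

\begin{remark}[Effect of delay]
Suppose the noise is $1$-anticausal and $\kappa\geq\kappa_1$. By part (a), $C^d(\kappa)=C(\kappa)$ if and only if $\kappa\geq\kappa_d$.
\end{remark}

\begin{corollary}[Finite blocks at any order]\label{o1}
If the noise is $d$-anticausal and $\kappa>\kappa_d$, then $C_n^d(\kappa)=n\oC(\kappa)+O(1)$.
\end{corollary}
\begin{proof}
The upper bound follows from (\ref{vf}) and Theorem~\ref{main}(a). For the lower bound, apply Theorem~\ref{approx} with $U_{tj}=\widehat G(t-j)$. After their rows are reversed, the blocks that define $\sigma_U$ are submatrices of the Hankel matrix, so $\sigma_U\leq\sigma_d$. Since $\widehat G$ decays exponentially, $\nu=\kappa+\|G\|_2^2+O(1/n)$.

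We have $R_{tj}=\rho(t-j)$, where $\rho$ is the difference between the Taylor and the Fourier coefficients of $G$. This sequence solves the homogeneous recursion of $A_1$ on $\mathbb Z$, so $R$ has rank at most $p$. Since $A_1$ and $A_2$ are coprime, $\rho$ solves no shorter recursion. The lower left $p\times p$ minor of $R$ is therefore the Casorati determinant of $p$ independent solutions. Its modulus is $\gamma\prod_i|c_i|^n$, with $\gamma>0$ independent of $n\geq p$. The product of the $p$ largest singular values of $R$ is at least this modulus. Hence $\det(\nu I+RR^T)\geq\gamma^2\nu^{n-p}\prod_i|c_i|^{2n}$, and the claim follows.
\end{proof}

\subsection{Feedback Capacity of AR$(c)$ Noise for All Parameters}

\begin{theorem}[All regimes at order one]\label{ar1}
Consider AR$(c)$ noise with $c\neq0$, and let $d=1$. With $\lambda$ defined by (\ref{but}),
\[
C(\kappa)=\begin{cases}\log\lambda,& |c|\leq1,\ \text{ or }\ |c|>1\text{ and }\kappa\leq\kappa_1,\\[1mm]
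\log|c|+\frac12\log\big(\kappa+\frac1{c^2-1}\big),& |c|>1\text{ and }\kappa\geq\kappa_1 .\end{cases}
\]
Moreover, $C(\kappa)=C^{nfb}(\kappa)$ if and only if $|c|>1$ and $\kappa\geq2(|c|+1)/(c^2-1)^2$.
\end{theorem}
\begin{proof}
The second case and the last statement follow from Theorem~\ref{main} and (\ref{sig}). The first case is proved in Appendix~\ref{a5}.
\end{proof}

\section{Related Literature and Comparison with the Results}\label{lit}

\subsection{The Time-Invariant Strategies of Charalambous, Kourtellaris and Loyka}

The strategies of \cite{ckl} are $X_t=\Lambda(V_{t-1}-\E\{V_{t-1}|Y^{t-1}\})+Z_t$, with independent $Z_t\sim N(0,K_Z)$. They are subject to detectability and stabilizability conditions, which hold whenever $\Lambda\neq-c$ and $K_Z>0$. In that case, by \cite[Theorem~III.2]{ckl}, the limiting power is $\Lambda^2K+K_Z$ and the rate is $\frac12\log\{(\Lambda+c)^2K+K_Z+1\}$, where $K$ is the positive root of
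\begin{equation}
(\Lambda+c)^2K^2+\big\{1-\Lambda^2+(1-c^2)K_Z\big\}K-K_Z=0. \label{are}
\end{equation}
Theorem~\ref{ar1} shows that the value (\ref{ckl}) found in \cite{ckl} is optimal among all codes, and that its threshold is exact. It also shows that feedback does not increase capacity in the part $\kappa\geq\kappa_{nfb}$ of that regime. In the other regimes, the conclusion of \cite[Theorem~III.5]{ckl} fails even within this class of strategies.

\begin{proposition}[Value of the time-invariant problem]
Let $0<|c|\leq1$, or let $|c|>1$ and $\kappa\leq\kappa_1$. The supremum of the rates of the above strategies with limiting power at most $\kappa$ equals $C(\kappa)$, and so exceeds $C^{nfb}(\kappa)$.
\end{proposition}
\begin{proof}
The supremum is at most $C(\kappa)$, by (\ref{vf}) and the continuity of $C$. By symmetry assume $c>0$. Fix $\Lambda\in(1,\lambda)$ and let $K_Z\downarrow0$. The positive root of (\ref{are}) tends to $(\Lambda^2-1)/(\Lambda+c)^2$. Hence the power tends to a value below $\kappa$, and the rate tends to $\log\Lambda$. Let $\Lambda\uparrow\lambda$ and apply Theorem~\ref{ar1}.
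\end{proof}

For instance, $c=1/2$ and $\kappa=1.92$ give the supremum $\frac12\log4$, whereas Jensen's inequality gives $C^{nfb}\leq\frac12\log(1.92+4/3)$. The argument in \cite{ckl} examines necessary conditions for a maximizer, and does not detect a supremum approached as $K_Z\downarrow0$.

Formulas for unstable first-order ARMA noise are given in \cite{lkc}. We claim no priority for the expression $\oC$ at order one.

\subsection{The Convex Programs of Sabag, Kostina and Hassibi}

The programs in \cite{skh,skh2} compute the capacity for finite-order noise, and also cover vector channels, which we do not treat. For AR$(c)$ noise at $\kappa=1$, it is observed numerically in \cite{skh} that the stationary formula remains valid up to $c\approx1.5$, and that a feedback-independent component appears beyond this point. Theorems~\ref{main}(c) and~\ref{ar1} locate the transition at $\kappa_1=1$. There $c^2-1$ is the real root of $t^3=t+1$, so $|c|\approx1.525$.

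It is also observed in \cite{skh2} that delayed feedback achieves the feedback capacity for large $c$. Theorem~\ref{main}(a) explains this through the threshold $\kappa_d$.

\subsection{Stationary Noise and Finite Blocks}

For stationary noise and $d=1$, Kim \cite[Corollary~4.3]{kim} showed that feedback increases capacity unless the noise is white. The variations in parts (b) and (c) of Theorem~\ref{main} are forms of his orthogonality condition.

After a gap in \cite{kim} was found in \cite{do}, Fay and Sabag \cite{fs} and Su, Xu and Han \cite{sxh} proved that optimizers have no feedback-independent component when the noise is stationary, rational and nonwhite. The power-preserving perturbation in our proof of (c) appears in \cite{sxh}. Part (c) extends this result to marginal and unstable modes and to delays, and identifies all the exceptions within our ARMA class.

For a fixed $n$, the question whether feedback increases the block capacity was settled by Baker, Ihara and Yanagi; see \cite{yan}. The value $C_n(\kappa)$ can be computed by dynamic programming \cite{ykt} or by a convex program whose size grows with $n$ \cite{skh}. We know of no earlier closed form for it at general $n$ for AR$(c)$ noise with $c\neq0$.

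\section{Conclusion}

For autoregressive Gaussian noise with summable coefficients and a known initial state, feedback of finite delay $d$ increases capacity unless the noise is $d$-anticausal and $\kappa\geq\kappa_{nfb}$. For $d$-anticausal noise, the capacity equals $\oC(\kappa)$ exactly when $\kappa\geq\kappa_d$. For AR$(c)$ noise with unit delay, the capacity is determined at all parameters, and the $n$-FTFI capacity is determined when $|c|>1$ and (\ref{range}) holds.

We have not obtained a closed form for the $n$-FTFI capacity outside this range. At higher orders, we have no closed form for the capacity when $\kappa<\kappa_d$ or when the noise is not $d$-anticausal.

\section{Appendix}

\subsection{Proof of Lemma~\ref{coding}}\label{a1}

The input of any code is admissible, because $X_t$ is a function of the message and $W^{t-d}$. Given the message, $Y^n$ has the same differential entropy as $V^n$. Fano's inequality and the Gaussian maximum entropy bound give the converse.

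For the direct part, take an admissible $X$ whose objective value $I_n$ in (\ref{ftfi}) is at least $C_n^d(\kappa)-1$. Write $X=BW+Z$ with $B=\E XW^T$. Replace $Z$ by a zero mean Gaussian vector with the same second moments, independent of $W$. This changes neither the power nor $I_n$. The encoder can form $BW$, since $B_{tj}=0$ for $j>t-d$.

The resulting channel $Y=Z+(L+B)W$ from $Z$ to $Y$ has mutual information $I_n$, because $\det(L+B)=\det L$. The variance of its information density is the sum of the squared canonical correlations of $Z$ and $Y$, which is at most $n$. Fix $\epsilon>0$. By Shannon's random coding bound and Chebyshev's inequality, $\lceil e^{I_n-2n\epsilon}\rceil$ independent codewords distributed as $Z$ have mean error probability at most $1/(n\epsilon^2)+e^{-n\epsilon}$. The mean input energy is at most $n\kappa$.

By Markov's inequality, for large $n$ some codebook has energy at most $(1+\epsilon)n\kappa$ and error probability $o(1)$. For block length $N$, use $n=\lfloor N/(1+\epsilon)\rfloor$ and pad with zeros. Let $\epsilon\downarrow0$.

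\subsection{Proof of Theorem~\ref{exact}: The Root of the Cubic}\label{a2}

By (\ref{sig}), $\sigma_1>h$ and hence $\sigma_1^2>gh$. Squaring $\sigma_1^2-h=h\sigma_1$ shows that $\sigma_1^2$ is the larger root of
\begin{equation}
t^2-(g^2-1)t+h^2=0. \label{quad}
\end{equation}
In particular, $g^2-1-h/g<\sigma_1^2<g^2-1$.

The function $\nu(u)/u$ increases strictly to infinity on $(0,\infty)$, and $\nu(1)<0$. So $\{u>0:\nu(u)>0\}$ is a half-line contained in $(1,\infty)$. Let $\kappa(u)$ be the power defined by (\ref{cubic}). On this half-line,
\[
\nu'(u)=\frac{2\nu(u)}u+gD+\frac3{u^2}>0,\qquad n\kappa'(u)=(n-1)\nu'(u)+\frac{2\nu(u)}u>0,
\]
and $\kappa(u)\to\infty$ as $u\to\infty$. This proves uniqueness.

Let $u_1$ solve $\nu(u_1)=\sigma_1^2$. Since $\nu(g)=g^2-1/g>\sigma_1^2$, we have $1<u_1<g$. Eliminating $D$ from (\ref{cubic}) gives $n\{\kappa(u_1)-\kappa_1\}=\varphi(u_1)$, where
\[
\varphi(u)=g\Big(u-\frac1{u^2}-\frac{\sigma_1^2}u\Big)+g+\frac3u-4 .
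\]
We have $\varphi'(u)>1+2u^{-3}-3u^{-2}=(u-1)^2(u+2)/u^3\geq0$. Therefore
\[
\varphi(u_1)<\varphi(g)=g^2+g+\frac2g-4-\sigma_1^2<\frac{h^2}g=\frac1{c^2(c^2-1)} .
\]
Under (\ref{range}), then, $\kappa>\kappa(u_1)$. So (\ref{cubic}) has a solution $u>u_1>1$, and $\nu(u)\geq\sigma_1^2$.

\subsection{Proof of Theorem~\ref{exact}: The Optimal Input}\label{a3}

We have $u>1$ and $\nu\geq\sigma_1^2>h$. Also $\nu>u-1$. For $u\leq g$ this follows from $\nu>h$, and for $u>g$ from $\nu>u^2-1/u$.

Introduce a scalar variable $\xi$ and prescribe
\begin{align*}
&\E WW^T=I,\qquad\E YY^T=K_*,\qquad\E Y_tW_j=\delta_{tj}\ \text{ for }j\geq t,\\
&\E\xi^2=s,\qquad\E\xi W=b,\qquad\E\xi Y=xa .
\end{align*}
Any vector with these moments satisfies $\E(\xi-b^TW)^2=0$ and $\E(a^TY-x\xi)^2=0$, and hence (\ref{target}). By Lemma~\ref{glue}, it suffices to show that the prescribed covariance $\Sigma_k$ of
\[
(\xi,\;Y_1,\ldots,Y_k,\;W_k,\ldots,W_n)
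\]
is positive semidefinite for $k=1,\ldots,n$.

\emph{Case $k=1$.} Take the Schur complement of the block of $W$. Since $xa_1=b_1$ and $xa_1^2=1/u$, it equals $\operatorname{diag}(0,\nu-1+1/u)$. This is positive semidefinite because $\nu>u-1\geq1-1/u$.

\emph{Reduction for $k\geq2$.} Put $P=c^{2k-2}-1\in(0,D]$. Then $xa_k^2=u(P+1)$ and $a_k^2\sum_{j<k}b_j^2=gP$. Define
\[
\Delta=\nu+x\sum_{t<k}a_t^2=\nu+uhP-u+\frac1u,\qquad\rho=\frac{u(P+1)\nu}\Delta .
\]
The block of $\Sigma_k$ that belongs to $(Y_1,\ldots,Y_{k-1},W_k,\ldots,W_n)$ is positive definite and block diagonal. We compute its Schur complement in the variables $(a_k\xi,Y_k)$.

Eliminating $W_k,\ldots,W_n$ leaves the variances $gP$ and $\nu-1+u(P+1)$, and the covariance $u(P+1)-a_kb_k$. Both variables have covariance $xa_ka_t$ with $Y_t$ for $t<k$. Eliminating $Y_1,\ldots,Y_{k-1}$ therefore subtracts the same number $u(P+1)-\rho$ from every entry. The complement is
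\[
M_k=\begin{pmatrix}gP-u(P+1)+\rho&\rho-a_kb_k\\ \rho-a_kb_k&\nu-1+\rho\end{pmatrix}.
\]
Its lower right entry is positive, because
\[
\Delta(\rho-1)=uP(\nu-h)+(u-1)\nu+u-1/u>0 .
\]
It remains to show that $\det M_k\geq0$.

\emph{Case $k=n$.} The combination $a^TY-x\xi$ has prescribed covariance zero with $Y$, with $\xi$, and, since $a_n=xb_n$, with $W_n$. So $\Sigma_n$ is singular and $\det M_n=0$.

\emph{Case $2\leq k\leq n-1$.} Here $a_kb_k=1$. Expanding in powers of $P$ gives $\Delta\det M_k=N_0+N_1P+N_2P^2$, where
\begin{align*}
N_0&=(u-1)(2\nu-u+1/u),\\
N_1&=N_0+(\nu-u^2+1/u)(g\nu-h),\\
N_2&=u(g-u)(g\nu-h).
\end{align*}
We have $g\nu>h$. Also $N_0>0$, because $u-1/u<2(u-1)<2\nu$.

If $u\geq g$, substitute $\nu-u^2+1/u=Du(u-g)$ to obtain
\[
\Delta\det M_k=N_0(P+1)+u(u-g)(g\nu-h)P(D-P)>0 .
\]
If $1<u<g$, then $N_2>0$, and it suffices to show that $N_1\geq0$. Hold $\nu$ fixed and regard $N_1$ as a function of $u\in[1,g]$. It is concave, since its second derivative is $-2-2u^{-3}-2(1-u^{-3})(g\nu-h)$. Its values at the endpoints are
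\[
\nu(g\nu-h)>0\qquad\text{and}\qquad g\big\{\nu^2-(g^2-1)\nu+h^2\big\}\geq0 .
\]
The last inequality holds because $\nu$ is at least the larger root of (\ref{quad}). Hence $N_1\geq0$.

\subsection{Proof of Proposition~\ref{var}}\label{a4}

Here $L^{-1}=[\alpha_{t-j}]$ is lower triangular and $\det L=1$. Let $J^*$ be the supremum of $J$. By Lemma~\ref{coding}, it suffices to show that $C_n^d(\kappa)\leq nJ^*$ and $\liminf_n C_n^d(\kappa)/n\geq J^*$.

\emph{Upper bound.} Take an admissible $X^n$. We may assume that $(X^n,W^n)$ is zero mean Gaussian. Extend it to all integer times by independent copies, and put $\widetilde Y_t=\sum_{k\geq0}\alpha_kX_{t-k}+W_t$. On the block $1,\ldots,n$, the process $\widetilde Y$ equals $L^{-1}Y^n$ plus a function of the earlier blocks. Let $v_t$ be the conditional variance of $\widetilde Y_t$ given the earlier blocks and $\widetilde Y_1,\ldots,\widetilde Y_{t-1}$. Then $\prod_{t=1}^nv_t=\det\E\,Y^n(Y^n)^T$.

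A shift that is uniform on $\{1,\ldots,n\}$ makes $(X,W)$ stationary. The spectrum $S$ of the shifted input and the cross-spectrum $B=\sum_k\E\{X_kW_0\}z^k$ are trigonometric polynomials, and $(S,B)\in\mathcal P^d(\kappa)$. For every real polynomial filter $\pi$ with $\pi(0)=1$,
\[
\int|\pi|^2\Phi=\frac1n\sum_{t=1}^n\E(\pi\widetilde Y)_t^2\geq\frac1n\sum_{t=1}^nv_t\geq\Big(\prod_{t=1}^nv_t\Big)^{1/n}.
\]
Fact~1 gives $C_n^d(\kappa)\leq nJ^*$.

\emph{Lower bound.} Given $(S,B)\in\mathcal P^d(\kappa)$, let $X=BW+Z$ be the two-sided stationary Gaussian input. Its restriction $X^n$ is admissible. Let $K$ be the covariance of $L^{-1}Y^n=L^{-1}X^n+W^n$. The vector $\widetilde Y^n$ differs from $L^{-1}Y^n$ by the vector $e$ with entries $e_t=\sum_{k\geq t}\alpha_kX_{t-k}$, and
\[
\E|e|^2\leq\kappa\sum_{t=1}^n\Big(\sum_{k\geq t}|\alpha_k|\Big)^2=o(n).
\]
Fix $\epsilon\in(0,1)$, and replace $X^n$ by zero with probability $\epsilon$, independently of everything else. The new input is admissible, and $K$ becomes $K_\epsilon=(1-\epsilon)K+\epsilon I\succeq\epsilon I$. The covariance $T_n$ of $\widetilde Y^n$, which is the Toeplitz matrix of $\Phi$, satisfies
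\[
T_n\preceq(1+\epsilon)K+(1+\epsilon^{-1})\E ee^T\preceq\frac{1+\epsilon}{1-\epsilon}\big(K_\epsilon+\epsilon^{-1}\E ee^T\big).
\]
By Fact~1,
\[
2nJ(S,B)\leq\log\det T_n\leq n\log\frac{1+\epsilon}{1-\epsilon}+2C_n^d(\kappa)+\epsilon^{-2}\E|e|^2 .
\]
Divide by $n$, let $n\to\infty$, and then let $\epsilon\downarrow0$.

\subsection{Proof of the First Case of Theorem~\ref{ar1}}\label{a5}

By symmetry assume $c>0$. We have $A=1-cz$. Put
\[
\beta=\frac{\lambda^2-1}{\lambda+c},\qquad\omega=\frac{c\beta}\lambda,\qquad B=\frac{\beta z}{1+z/\lambda},\qquad S=|B|^2 .
\]
By (\ref{but}), $\int S=\kappa$.

The inequality $c\omega\leq1$ is equivalent to $(c^2-1)\lambda^2\leq c\lambda+c^2$. It always holds if $c\leq1$. If $c>1$, it is equivalent to $\lambda\leq c\sigma_1$, by (\ref{sig}). The right side of (\ref{but}) increases with $\lambda$ and equals $\sigma_1^3/(\sigma_1+1)=\kappa_1$ at $\lambda=c\sigma_1$. So $c\omega\leq1$ throughout the case considered. Since $0<\omega<c$, we also have $\omega<1$.

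Direct multiplication gives
\[
1+AB=\frac{(1+\lambda z)(1-\omega z)}{1+z/\lambda},\qquad\Phi=\lambda^2|1-\omega z|^2,\qquad J(S,B)=\log\lambda .
\]
To prove that this pair is optimal, define
\[
\eta=\frac{(\lambda+c)^2}{\lambda^3(\lambda+\omega)},\qquad\Psi=\eta-\frac{|A|^2}\Phi,\qquad f=\frac{\overline A}\Phi-\Psi B .
\]

First we show that $\Psi\geq0$. With $t=z+\bar z\in[-2,2]$,
\[
\lambda^2\frac{|A|^2}\Phi=\psi(t)\triangleq\frac{1+c^2-ct}{1+\omega^2-\omega t}.
\]
On $(-\infty,2]$ the derivative of $\psi$ has the sign of $(\omega-c)(1-c\omega)\leq0$. Using $1+\omega\lambda=\lambda(1+c\lambda)/(\lambda+c)$, we get
\[
\psi(t)\leq\psi(-\lambda-1/\lambda)=\frac{(1+c\lambda)(\lambda+c)}{(1+\omega\lambda)(\lambda+\omega)}=\lambda^2\eta .
\]

Next we show that $f$ is orthogonal to $z\mathcal H^2$. On $\T$,
\[
f=\overline{\Big(\frac A{1+AB}\Big)}-\eta B=\frac{(z-c)(z+1/\lambda)}{(z+\lambda)(z-\omega)}-\frac{\eta\beta\lambda z}{z+\lambda}.
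\]
The residues at $z=-\lambda$ cancel by the choice of $\eta$. Hence $f$ is holomorphic and bounded on $|z|\geq1$, and $\widehat f(k)=0$ for $k\geq1$.

Finally, let $(S',B')\in\mathcal P^1(\kappa)$ have spectrum $\Phi'$. We use $\log t\leq t-1$, then $A/\Phi=\bar f+\Psi\overline B$, and then $\int S'\leq\int S$ and $S'\geq|B'|^2$:
\begin{align*}
2J(S',B')-2J(S,B)&\leq\int\frac{\Phi'-\Phi}\Phi
=\int\Big\{2\Psi\re\big(\overline B(B'-B)\big)+(\eta-\Psi)(S'-S)\Big\}\\
&\leq-\int\Psi\,|B'-B|^2\leq0 .
\end{align*}
By Proposition~\ref{var}, $C(\kappa)=\log\lambda$.

\end{document}
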